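# Consistency of Balanced Minimum Evolution with Many Taxa and Few Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balanced Minimum Evolution Problem (BMEP) selects a phylogeny of $n$ taxa from a matrix of distances, usually estimated from $k$ aligned sites. Its classical guarantees require every distance to be accurate. We study the regime in which $n$ grows with $k$ and almost all distances may be saturated. We consider capped logarithmic distances under the symmetric (e.g., Jukes–Cantor) model or a known time-reversible model. We prove that, if $k/\ln n\to\infty$, then with high probability every $(1+o(1))$-approximate solution is within $o(n)$ tree bisection and reconnection moves of the true phylogeny. The tree may have any shape, provided that its edge weights are uniformly integrable and do not accumulate at zero. The condition on $k$ is the best possible: under the symmetric model, with randomly labeled leaves and independent exponential weights of fixed mean, the BMEP is consistent in this sense whenever any method is. For the symmetric model with weights in a fixed interval $[f,g]$, $f>0$, and distances capped at $\ln k$, we also determine the worst-case error. With $k=\lfloor n^\alpha\rfloor$ and $\kappa=4g/\ln2$, it is $n^{1-\alpha/\kappa+o(1)}$ for $0<\alpha<\kappa$ and zero for $\alpha>\kappa$. The proofs rest on a new family of valid inequalities for the BMEP.

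**Keywords:** balanced minimum evolution, statistical consistency, saturated distances, valid inequalities, Kraft equality, agreement forests.

## 1 Introduction

A *phylogeny* of a set $\Gamma$ of $n$ taxa is an unrooted tree whose leaves are the taxa and whose internal vertices have degree three. Distance methods estimate it from a matrix $\mathbf D=(d_{ij})$ obtained by comparing aligned sequences of $k$ sites. One of the most widely used criteria is due to Pauplin (2000).

**Problem.** *The Balanced Minimum Evolution Problem (BMEP).* Find a phylogeny $T$ of $\Gamma$ that minimizes

$$\mathcal L(T)=\sum_{\{i,j\}\subseteq\Gamma}d_{ij}\,2^{1-\tau_{ij}},\tag{1}$$

where $\tau_{ij}$ is the number of edges between $i$ and $j$ in $T$.

The problem is $\mathcal{NP}$-hard (Fiorini and Joret, 2012), and Neighbor-Joining (Saitou and Nei, 1987) is a greedy heuristic for it (Gascuel and Steel, 2006). Catanzaro et al. (2012) developed an exact approach based on integer programming. Their motivation was statistical consistency: for a fixed set of taxa, the optimum converges to the true phylogeny as $k\to\infty$ (Desper and Gascuel, 2004).

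Many datasets, however, have more taxa than sites. Two sequences at distance much larger than $\ln k$ look independent, and their estimated distance is then said to be *saturated*. In a large phylogeny this may happen to almost every pair. The standard quantitative guarantee for the BMEP does not cover this case. It requires all errors to be smaller than half of the shortest edge (Pardi et al., 2010; see Atteson, 1999, for Neighbor-Joining), and so calls for a number of sites exponential in the diameter of the tree.

Other methods are known to tolerate saturation. Erdős et al. (1999) obtained exact recovery from polynomially many sites, for weights in a fixed interval, by discarding long distances. If weights lie in $[f,g]$ and distances are accurate up to a horizon $M$, the algorithm of Mossel (2007) recovers a forest with $1+2^{-\Omega(M/g)}n$ components. Daskalakis et al. (2011) extended forest reconstruction to arbitrary weights. For short, discretized weights, $O(\log n)$ sites suffice for a specially designed distance method (Roch, 2010) and for maximum likelihood (Roch and Sly, 2017). On the other hand, the analysis of Lacey and Chang (2006) indicates that polynomially many sites do not suffice for Neighbor-Joining. Like Neighbor-Joining, the BMEP uses every entry of $\mathbf D$ at face value.

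In this article we show that the BMEP nevertheless tolerates saturation. We measure the error of a phylogeny by the number of *Tree Bisection and Reconnection* (TBR) moves that separate it from the true one. This number is always less than $n$. For the models and estimates specified in Section 4, we prove the following results.

1. If the weights are uniformly integrable and do not accumulate at zero, and $k/\ln n\to\infty$, then every $(1+o(1))$-approximate solution has error $o(n)$ (Theorem 1).
2. Under the symmetric model, with random labels and i.i.d. positive weights of finite mean and unbounded support, no method has error $o(n)$ unless $k/\ln n\to\infty$ (Theorem 2).
3. Neighbor-Joining has error $\Omega(n)$ on some of the inputs covered by Theorem 1 (Proposition 11).
4. For weights in a fixed interval $[f,g]$, $f>0$, and distances capped at $\ln k$, the optimum has error $O\big(n(\ln k)^6(\ln n/k)^{1/\kappa}\big)$, where $\kappa=4g/\ln 2$. Under the symmetric model the exponent is sharp (Theorem 4).

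The proofs use the Kraft equality and the *third equality* of Catanzaro et al. (2012). The entropic reading of these equalities is due to Catanzaro et al. (2020), and Chindelevitch et al. (2026) combined it with the log-sum inequality to single out the weight vector of a tree. Proposition 8 below is a discrete form of that inequality. The idea of bounding a statistical discrepancy between two trees by their combinatorial distance appears, for likelihoods, in Roch and Sly (2017). The main new tool is a family of *local cut inequalities*, which bound the length of every phylogeny from below even when long distances are truncated.

## 2 Notation and Properties of the Topological Distances

We assume $n\ge4$ and write $x_+=\max\{x,0\}$. A sum without indices runs over the unordered pairs of distinct taxa. For a phylogeny $T$, let $\tau(u,v)$ be the number of edges between vertices $u$ and $v$, let $P_{ij}$ be the path between taxa $i$ and $j$, and put $p_{ij}=2^{1-\tau_{ij}}$. The *mass* of a set of pairs is the sum of their values $p_{ij}$. A *split* is a bipartition of $\Gamma$ induced by an edge.

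We denote the true phylogeny by $T^\circ$ and mark the corresponding quantities with the same symbol. Its edges have weights $w_e\ge0$, with total $W$, and $\delta_{ij}$ is the weight of $P^\circ_{ij}$. The Kraft equality, the third equality and Pauplin's formula (see Catanzaro et al., 2012) read

$$\sum_{j\ne i}p_{ij}=1,\qquad \sum p_{ij}\tau_{ij}=2n-3,\qquad \sum p^\circ_{ij}\delta_{ij}=W.\tag{2}$$

In particular, the total mass is $n/2$.

For adjacent vertices $u,v$, put $\mu_{uv}(i)=2^{-\tau(v,i)}$ for each taxon $i$ on the side of $v$. This is a probability distribution: it is the law of the last vertex of a non-backtracking random walk whose first step is from $u$ to $v$. Hence the pairs whose path contains a given path of $m\ge1$ edges have mass $2^{1-m}$. The pairs whose path contains a given internal vertex have mass $3/2$.

The *cut value* of a bipartition of $\Gamma$ is the mass of the pairs that it separates. The following fact is known (see Chindelevitch et al., 2026).

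**Proposition 1.** *(Cut inequalities) A bipartition into nonempty sets has cut value $1$ if it is a split of $T$, and at least $3/2$ otherwise.*

*Proof.* The first claim is the case $m=1$ above. In a uniformly random planar embedding of $T$, taxa $i$ and $j$ are consecutive with probability $2p_{ij}$ (Semple and Steel, 2004). If $A|B$ is not a split, some edge separates $\{a,b\}$ from $\{a',b'\}$, with $a,a'\in A$ and $b,b'\in B$. The circular order always crosses the bipartition at least twice. With probability $1/2$ it induces the order $a,b,a',b'$ and crosses at least four times. □

**Proposition 2.** *(Tail inequalities) Let $K,K'$ be sets of vertices of $T$ and let $t\in\mathbb R$. The pairs whose path contains some $u\in K$ and $v\in K'$ with $\tau(u,v)\ge t$ have mass at most $4\sqrt{|K||K'|}\,2^{-t/2}$.*

*Proof.* Assume that both sets are nonempty, and root $T$ at a taxon. Choose reals $a,b$ with $a+b=t$ and $|K|2^{-a}=|K'|2^{-b}$. The path between $u$ and $v$ ascends at least $a$ edges from $u$ or at least $b$ edges from $v$. For a fixed $u$, the pairs whose path contains $u$ and ascends at least $a$ edges from it have mass at most $2^{1-a}$. This also holds for $a\le0$. The total is thus at most $2|K|2^{-a}+2|K'|2^{-b}$. □

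Taking $K=K'=\Gamma$, and then integrating over $t$, we get

$$\sum_{\tau_{ij}\ge t}p_{ij}\le4n2^{-t/2},\qquad \sum p_{ij}(\tau_{ij}-t)_+\le12n2^{-t/2}.\tag{3}$$

We now compare $T$ with $T^\circ$. Put

$$\Delta=\Delta(T,T^\circ)=\sum|p_{ij}-p^\circ_{ij}|\le n.$$

A pair is *changed* if $\tau_{ij}\ne\tau^\circ_{ij}$. For such a pair $p_{ij}\le2|p_{ij}-p^\circ_{ij}|$, so the changed pairs have mass at most $2\Delta$.

**Definition 1.** *An internal vertex $u$ of $T$ is* unstable *if the changed pairs whose path contains $u$ have mass greater than $2^{-9}$. All other vertices, including the taxa, are* stable.

Given a map $\varphi$ from the stable vertices to the vertices of $T^\circ$, we say that a pair with $u\in P_{ij}$ *respects* $u$ if it is unchanged and

$$\tau^\circ(i,\varphi(u))=\tau(i,u),\qquad\tau^\circ(j,\varphi(u))=\tau(j,u).$$

In that case $\varphi(u)$ has the same position on $P^\circ_{ij}$ as $u$ has on $P_{ij}$.

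**Proposition 3.** *There are at most $2^{16}\Delta$ unstable vertices. Moreover, there is an injective map $\varphi$ on the stable vertices, fixing the taxa, such that:*

1. *for each stable internal vertex $u$, the pairs through $u$ that do not respect $u$ have mass at most $3/128$;*
2. *every path of stable vertices is mapped onto a path of the same length.*

*In particular, the path of every changed pair contains an unstable vertex.*

*Proof.* Let $K$ be the set of unstable vertices. Let $\lambda_{ij}$ be the distance between the first and the last vertex of $K$ on $P_{ij}$, or $0$ if there is none. Then $|P_{ij}\cap K|\le29+(\lambda_{ij}-28)_+$. Summing over the changed pairs and integrating Proposition 2 with $K'=K$ gives

$$2^{-9}|K|\le58\Delta+12\cdot2^{-14}|K|.$$

Hence $|K|\le2^{16}\Delta$.

Let $u$ be stable and internal. Draw a triple $X=(x_1,x_2,x_3)$ with independent coordinates from the three distributions $\mu_{uv}$. Call it *faithful* if its three pairs are unchanged. A pair through $u$ occurs in $X$ with probability $2p_{ij}$, so $X$ is unfaithful with probability at most $2^{-8}$. The median $m(X)$ in $T^\circ$ of a faithful triple is at distance $\tau(u,x_a)$ from each $x_a$. It is therefore determined by any two coordinates.

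Let $X'$ be an independent copy of $X$. With probability at least $1-2^{-6}$, the four triples

$$X,\quad(x_1',x_2,x_3),\quad(x_1',x_2',x_3),\quad X'$$

are faithful, and then $m(X)=m(X')$. By fixing a suitable value of $X'$, we find an internal vertex $\varphi(u)$ of $T^\circ$ such that $X$ is faithful with median $\varphi(u)$ with probability at least $1-2^{-6}$. Each of the three pairs of directions at $u$ has mass $1/2$. Claim 1 follows, since $\frac32\cdot2^{-6}=3/128$.

Consider a path of stable vertices with one or two edges. The pairs whose path contains it have mass at least $1/2>9/128$, so one of them respects all the internal vertices of $T$ that lie on it. The images of its vertices are thus consecutive on a path of $T^\circ$. Hence any path of stable vertices is mapped to a non-backtracking walk, which in a tree is a path. This proves claim 2.

Finally, suppose $\varphi(u)=\varphi(u')$ for internal $u,u'$. The pairs through this vertex of $T^\circ$ have $p^\circ$-mass $3/2$. Those that respect $u$ have $p^\circ$-mass at least $3/2-3/128$, and so do those that respect $u'$. Some pair respects both, which forces $u=u'$. □

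A TBR move deletes an edge, suppresses the vertices of degree two, and reconnects the two components by a new edge. Let $d_{\rm TBR}$ be the minimum number of moves between two phylogenies. An *agreement forest* is a partition of $\Gamma$ whose blocks span vertex-disjoint subtrees in each phylogeny and induce the same topology in both. The minimum number of blocks is $d_{\rm TBR}+1$ (Allen and Steel, 2001).

**Proposition 4.** $\Delta/4\le d_{\rm TBR}(T,T^\circ)\le2^{17}\Delta$.

*Proof.* Deleting the set $K$ of unstable vertices leaves at most $2|K|+1$ components. By Proposition 3, their nonempty sets of taxa form an agreement forest. This gives the upper bound.

For the lower bound, extend $p$ to forests by giving value $0$ to disconnected pairs. Deleting an edge removes mass $1$, and suppressing each internal endpoint doubles a mass of $1/2$. So $p$ changes by at most $2$ in the $\ell_1$ norm. The reconnection is the reverse of such an operation. □

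## 3 Valid Inequalities for Saturated Distances

Applying Proposition 1 to every split of $T^\circ$ gives $\sum p_{ij}\delta_{ij}\ge W$ for all $T$, which is the classical consistency argument. It makes each pair pay for every edge of $P^\circ_{ij}$, and a saturated distance is too small for that. In this section we show that it suffices to make the pair pay for $O(\tau_{ij})$ edges.

### 3.1 Local Cut Inequalities

Root $T$ at a taxon $r$. For a vertex $v$ with parent $u$, write $\mu_v=\mu_{uv}$. If $v$ is internal, $\mu_v$ is the average of the distributions of its two children.

Let $A_e|B_e$ be the split of an edge $e$ of $T^\circ$. A vertex $v\ne r$ of $T$ is *$e$-positive* if $\mu_v(A_e)\ge1/2$. An internal vertex is a *witness* of $e$ if exactly one of its children is $e$-positive.

**Proposition 5.** *Each internal edge $e$ of $T^\circ$ can be assigned a witness $u(e)$ so that no vertex receives more than four edges.*

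*Proof.* Let $F$ be a set of internal edges of $T^\circ$ that have $N$ witnesses in total. By Hall's theorem it suffices to prove $|F|\le4N$.

Give each vertex of $T-r$ the vector that records for which $e\in F$ it is $e$-positive. An internal vertex that witnesses no edge of $F$ has the same vector as both of its children. So the vector changes along at most $2N$ edges and takes at most $2N+1$ values.

Now view $T^\circ-r$ as a rooted binary tree and contract the edges outside $F$. The result has $|F|+1$ vertices. Those that contain no taxon have at least two children, so there are at most $|F|/2$ of them. Taxa in different vertices have different vectors. Hence $|F|/2+1\le2N+1$. □

Let $N(u)$ consist of $u$, its children and its grandchildren.

**Proposition 6.** *If $u$ is a witness of $e$, the pairs that are separated by $e$ and whose path in $T$ meets $N(u)$ have mass at least $1$.*

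*Proof.* Write $A=A_e$ and $B=B_e$. Name the children $v,v'$ of $u$ so that $\mu_v(A)\le1/2$ and $\mu_{v'}(B)\le1/2$.

We define the *tips* of $v$. If $v$ is a taxon, it is its own only tip. Otherwise, name its children $x,y$ so that $\mu_x(A)\le\mu_y(A)$. The tips are $y$ and $x$ if $x$ is a taxon, and $y$ and the children $x_1,x_2$ of $x$ if it is not. Define the tips of $v'$ in the same way, with $B$ in place of $A$. All the tips, together with the parent $z$ of $u$, are the leaves of a binary subtree $T'$ whose internal vertices lie in $N(u)$.

Independently at each leaf of $T'$, draw a taxon from the distribution directed away from $T'$. Color the leaf $A$ or $B$ according to the taxon drawn. The expected cut value of this coloring in $T'$ equals the mass of the separated pairs whose path contains an internal vertex of $T'$. We show that this expectation is at least $1$.

Let $E$ be the event that all leaves other than the tips of $v$ have color $A$. Let $E'$ be the event that all leaves other than the tips of $v'$ have color $B$. These events are disjoint because of $z$. If neither occurs, both colors are present and the cut value is at least $1$. By symmetry, it remains to bound the expectation conditional on $E$. This conditioning does not affect the tips of $v$.

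If $v$ or $x$ is a taxon, it belongs to $B$, and both colors are present. Otherwise, put $a=\mu_x(A)$, $a_0=\mu_y(A)$, $a_1=\mu_{x_1}(A)$ and $a_2=\mu_{x_2}(A)$. Then $a_0\le1-a$, $a_1+a_2=2a$ and $a_1a_2\le a^2$. The cut value is zero with probability

$$a_0a_1a_2\le a^2(1-a).$$

If $y$ and exactly one of $x_1,x_2$ have color $B$, the coloring is not a split of $T'$ and its cut value is at least $3/2$. This has probability

$$(1-a_0)(2a-2a_1a_2)\ge2a^2(1-a).$$

In all other cases the cut value is at least $1$. The conditional expectation is therefore at least $1$. □

**Definition 2.** *An edge $e$ of $T^\circ$ is* charged *to the pair $\{i,j\}$ if $e\in P^\circ_{ij}$ and either $e$ is pendant or $P_{ij}$ meets $N(u(e))$.*

By Proposition 6, and by the Kraft equality for pendant edges, every edge is charged to pairs of total mass at least $1$. If an internal edge $e$ is charged to $\{i,j\}$, then $u(e)$ is an internal vertex of $P_{ij}$ or one of the two vertices immediately above its top vertex. So at most $2+4(\tau_{ij}+1)$ edges are charged to the pair. Summing the weights of the charged edges proves the following result.

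**Proposition 7.** *(Local cut inequalities) If all the weights of $T^\circ$ lie in $[0,g]$, then every phylogeny $T$ satisfies*

$$\sum p_{ij}\min\{\delta_{ij},\,g(4\tau_{ij}+6)\}\ge W.\tag{4}$$

### 3.2 A Lower Bound That Grows with the Error

The third equality adds to (4) a term proportional to $\Delta$.

**Proposition 8.** *Every pair satisfies*

$$p_{ij}\min\{\tau^\circ_{ij}-\tau_{ij},2\}\ge\tfrac32(p_{ij}-p^\circ_{ij})+\tfrac12|p_{ij}-p^\circ_{ij}|.\tag{5}$$

*Consequently,*

$$\sum p_{ij}\min\{\tau^\circ_{ij},\tau_{ij}+2\}\ge2n-3+\Delta/2.\tag{6}$$

*Proof.* Put $m=\tau^\circ_{ij}-\tau_{ij}$ and divide (5) by $p_{ij}$. It becomes $\min\{m,2\}\ge2(1-2^{-m})$ for $m\ge0$, and $m\ge1-2^{-m}$ for $m<0$. Both hold for integer $m$. Summing (5) and using (2) gives (6). □

Let $n_f$ be the number of edges with $w_e<f$, and put $W_g=\sum_e(w_e-g)_+$.

**Proposition 9.** *For arbitrary nonnegative weights, reals $0<f\le g$ and $M>0$, and any integer $m\ge1$, every phylogeny $T$ satisfies*

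$$\sum p_{ij}\min\{\delta_{ij},M\}\ge W-W_g-81gn2^{-M/(8g)}+f\Big(\frac\Delta2-m2^mn_f-30m2^{-m/2}n\Big).\tag{7}$$

*Proof.* Put $w'_e=\min\{w_e,f\}$ and $w''_e=\min\{w_e,g\}-w'_e$. Let $\delta',\delta''$ be the corresponding distances and $W',W''$ the totals, so that $W'+W''=W-W_g$. For every pair,

$$\begin{aligned}\min\{\delta_{ij},M\}\ge{}&\min\{\delta'_{ij},f(\tau_{ij}+2)\}+\min\{\delta''_{ij},(g-f)(4\tau_{ij}+6)\}\\&-\big(g(4\tau_{ij}+6)-M\big)_+.\end{aligned}$$

Multiply by $p_{ij}$ and sum. The second term contributes at least $W''$, by (4). The amount subtracted is at most $81gn2^{-M/(8g)}$, by (3).

The first term equals $f\min\{\tau^\circ_{ij},\tau_{ij}+2\}$ unless one of the first $\tau_{ij}+2$ edges of $P^\circ_{ij}$ has weight less than $f$. For such an exceptional pair the loss is at most $f(\tau_{ij}+2)$.

At most $2^mn_f$ taxa start a path of at most $m$ edges of $T^\circ$ that contains an edge of weight less than $f$. By the Kraft equality, the exceptional pairs with $\tau_{ij}+2\le m$ therefore lose at most $fm2^mn_f$ in total. By (3), those with $\tau_{ij}\ge m-1$ lose at most

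$$f\big(4(m+1)+12\big)n2^{-(m-1)/2}\le30fm2^{-m/2}n.$$

The statement follows from (6) and $f(2n-3)\ge W'$. □

## 4 Consistency with Many Taxa

In the *symmetric model* on a fixed number $q\ge2$ of states, the $k$ sites evolve independently, each from a uniform state at an arbitrary root. Along an edge $e$, the state is copied with probability $e^{-w_e}$ and is otherwise redrawn uniformly. The case $q=4$ is the Jukes–Cantor model, with $w_e$ equal to $4/3$ times the expected number of substitutions per site.

If taxa $i$ and $j$ agree on a fraction $F_{ij}$ of the sites, put $s_{ij}=(qF_{ij}-1)/(q-1)$. Hoeffding's inequality gives, with $c_0=1/2$,

$$\Pr\big(|s_{ij}-e^{-\delta_{ij}}|>t\big)\le2e^{-c_0kt^2}\qquad(t>0).\tag{8}$$

Our upper bounds use only (8), for some constant $c_0\in(0,1]$. They therefore also hold for a stationary time-reversible model with known rate matrix. There, as in Roch (2010), one scales the matrix to have eigenvalue $-1$, takes a corresponding eigenvector $\nu$ of stationary variance one, and defines $s_{ij}$ as the average over the sites of the product of the values of $\nu$ at $i$ and $j$.

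The input of the BMEP is the logarithmic distance with a *cap* $\Lambda$:

$$d_{ij}=\min\{\Lambda,(-\ln s_{ij})_+\},\tag{9}$$

where $-\ln s=+\infty$ for $s\le0$.

**Proposition 10.** *Let $\varepsilon>0$ and $M\in\mathbb R$. Except with probability $2\exp\big(-c_0ke^{-2M}(1-e^{-\varepsilon})^2\big)$, a given pair satisfies*

$$d_{ij}\ge\min\{\delta_{ij}-\varepsilon,\,M-\varepsilon,\,\Lambda\},\qquad\text{and}\qquad d_{ij}\le\delta_{ij}+\varepsilon\ \text{ if }\delta_{ij}\le M.$$

*Proof.* Apply (8) with $t=e^{-M}(1-e^{-\varepsilon})$. Since $2-e^{-\varepsilon}\le e^\varepsilon$, we get $s_{ij}\le e^{\varepsilon-\min\{\delta_{ij},M\}}$. If $\delta_{ij}\le M$, we also get $s_{ij}\ge e^{-\delta_{ij}-\varepsilon}$. □

From now on $T^\circ$, its weights, $k$ and $\Lambda$ may depend on $n$. An event holds *with high probability* if its probability tends to $1$.

**Definition 3.** *A sequence of weighted phylogenies is* regular *if*

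$$\lim_{f\to0}\limsup_{n\to\infty}\frac{n_f}n=0\qquad\text{and}\qquad\lim_{g\to\infty}\limsup_{n\to\infty}\frac{W_g}n=0.$$

Regularity implies $W=\Theta(n)$. It places no restriction on the shape of the tree, and it allows both zero weights and unbounded weights.

**Theorem 1.** *Consider a regular sequence and distances given by (8) and (9). Assume that $k/\ln n\to\infty$, $\Lambda\to\infty$ and $\Lambda\le\ln k$. Let ${\rm OPT}$ be the optimal value of the BMEP and let $0\le\zeta_n\to0$. Then, in probability, ${\rm OPT}/W\to1$ and*

$$\frac1n\max\big\{d_{\rm TBR}(T,T^\circ):\mathcal L(T)\le(1+\zeta_n)\,{\rm OPT}\big\}\to0.$$

*Proof.* We first bound the length of the true phylogeny. Put $H=\frac14\ln k$ and fix $\varepsilon>0$. If $\delta_{ij}\le H$, Proposition 10 with $M=H$ gives $\mathbb E(d_{ij}-\delta_{ij})_+\le\varepsilon+o(1)$, uniformly over the pairs. If $\delta_{ij}>H$, then $d_{ij}\le4H\le8(\delta_{ij}-H/2)$.

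For any $g>0$, we have $\delta_{ij}\le g\tau^\circ_{ij}+\sum_{e\in P^\circ_{ij}}(w_e-g)_+$. Hence (2) and (3) give

$$\sum p^\circ_{ij}(\delta_{ij}-H/2)_+\le W_g+12gn2^{-H/(4g)}.$$

Since $H\to\infty$, and $\varepsilon$ and $g$ are arbitrary, regularity yields

$$\mathbb E\big(\mathcal L(T^\circ)-W\big)_+=o(n).\tag{10}$$

Now fix $\eta>0$. Choose constants, in the following order, so that for all large $n$:

- $m$ satisfies $30m2^{-m/2}\le\eta$;
- $f\in(0,1]$ satisfies $m2^mn_f\le\eta n$;
- $g\ge f$ satisfies $W_g\le f\eta n$;
- $M>0$ satisfies $81g2^{-M/(8g)}\le f\eta$.

Since $k/\ln n\to\infty$ and $\Lambda\to\infty$, Proposition 10 and a union bound show that, with high probability, $d_{ij}\ge\min\{\delta_{ij},M\}-f\eta$ for all pairs. By (7), all phylogenies then satisfy simultaneously

$$\mathcal L(T)\ge W+\tfrac f2\Delta(T,T^\circ)-5f\eta n.$$

By (10), also $\mathcal L(T^\circ)\le W+f\eta n$ with high probability. On these events $|{\rm OPT}-W|\le5\eta n$, and $\zeta_n{\rm OPT}\le f\eta n$ for large $n$. Every phylogeny in the statement thus has $\Delta\le14\eta n$. As $\eta$ is arbitrary, Proposition 4 completes the proof. □

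The theorem also controls the number of wrong splits with a small side. Let $s<n/2$, and let $A$, with $|A|\le s$, be a side of a split of $T^\circ$ that is missing from $T$. By Proposition 1 and the Kraft equality, the pairs inside $A$ contribute at least $1/4$ to $\Delta$. The sides of size at most $s$ that contain a given pair are nested, so there are at most $s$ of them. Hence at most $4s\Delta$ such splits are missing, which is $o(n)$ for every fixed $s$.

There is also a consequence for linear relaxations. Catanzaro et al. (2012) use indicator variables $x^\ell_{ij}$ of the events $\tau_{ij}=\ell$, and (3) and (4) are linear in these variables. The proof of (7) uses only the assignment constraints, the Kraft and third equalities, (3) and one inequality (4). Therefore, under the hypotheses of Theorem 1, adding the families (3) and (4) to the linear relaxation of their formulation RPL4 makes its relative root gap tend to zero in probability. We do not address the separation of (4).

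### 4.1 Optimality of the Number of Sites

**Theorem 2.** *For each $n$, take any binary tree with $n$ leaves and label its leaves uniformly at random. Draw its weights independently from a fixed law on $(0,\infty)$ with finite mean and unbounded support. Under the symmetric model, the following statements are equivalent:*

1. *$k/\ln n\to\infty$;*
2. *the optimal solutions of the BMEP with $\Lambda=\ln k$ have TBR error $o(n)$ in probability;*
3. *some estimator based on the sequences has TBR error $o(n)$ in probability.*

*Proof.* Take the pendant and the internal weights from two infinite i.i.d. sequences. By the law of large numbers, the resulting sequence of trees is almost surely regular. So statement 1 implies statement 2, by Theorem 1, and statement 2 clearly implies statement 3.

Suppose that $k\le C\ln n$ along a subsequence. Choose $G$ with $C(q-1)e^{-2G}\le1/4$. With high probability, the number $m$ of pendant edges of weight at least $G$ is $\Omega(n)$. Condition on the weights, on the labels of all other leaves, and on the sequences at all vertices other than these $m$ leaves. The assignment $\pi$ of the remaining taxa to these leaves is still uniform.

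Given $\pi$, the $mk$ remaining characters are independent. The law of each has $\chi^2$-divergence, and hence Kullback–Leibler divergence, at most $(q-1)e^{-2G}$ from the uniform law. The mutual information $I$ between $\pi$ and these characters thus satisfies

$$I\le mk(q-1)e^{-2G}\le\tfrac14m\ln n.$$

A TBR move is specified by at most three edges, so at most $(8n^3)^{m/12}$ phylogenies lie within $m/12$ moves of a given output. Each arises from at most $n2^n$ assignments, because an automorphism of a binary tree is determined by the image of one leaf and a binary choice at each internal vertex. By Fano's inequality, any estimator has error at most $m/12$ with probability at most

$$\frac{I+\ln2}{\ln m!-\ln\big((8n^3)^{m/12}\,n2^n\big)}\le\frac13+o(1).$$

So statement 3 fails. □

### 4.2 Comparison with Neighbor-Joining

Theorem 1 does not extend to the greedy heuristic. Recall that a *caterpillar* is a phylogeny whose internal vertices form a path.

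**Proposition 11.** *Let $T^\circ$ be a caterpillar with unit weights. In addition to the hypotheses of Theorem 1, assume $\Lambda\le\frac13\ln(k/\ln n)$ and $\Lambda=o(\sqrt n)$. With high probability, Neighbor-Joining has TBR error at least $n/48-O(1)$.*

*Proof.* Apply Proposition 10 with $M=\Lambda+1$ and $\varepsilon=1/10$. With high probability, every $d_{ij}$ is within $1/10$ of $\min\{\tau^\circ_{ij},\Lambda\}$, and $d_{ij}=\Lambda$ whenever $\tau^\circ_{ij}\ge\Lambda+1$.

When $N$ clusters remain, Neighbor-Joining merges two that minimize

$$d_{XY}-\frac{R_X+R_Y}{N-2},\qquad R_X=\sum_{Z\ne X}d_{XZ}.$$

The distances from the new cluster may be taken to be the averages of those from its two parts (Saitou and Nei, 1987). While all clusters have at most three taxa, $N\ge n/3$ and $R_X=(N-1)\Lambda-O(\Lambda^2)$. So the selected pair minimizes $d_{XY}$ up to $o(1)$.

The two pairs of taxa at topological distance $2$ are merged first. This leaves $n-2$ items in a row, and items that are $a$ positions apart are at true distance $a+2$. A merged pair of consecutive items has estimated distance at least $3.4$ from any other item or merged pair. Two consecutive unmerged items have estimated distance at most $3.1$.

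The algorithm therefore merges consecutive items until they form a maximal matching of the row, which has at least $(n-3)/3$ pairs. All but two of these are pairs of taxa with $p_{ij}=1/2$ and $p^\circ_{ij}=1/4$. Hence $\Delta\ge n/12-O(1)$, and Proposition 4 applies. □

## 5 The Rate of Convergence

We now assume that all weights lie in $[f,g]$, with $f>0$. The factor $4$ in (4) is too large to give the right exponent. We remove it along the stable parts of $T$, by showing that there a witness is close to the edges it receives.

**Proposition 12.** *Let $u$ be a witness of $e$. If $u$ and its descendants within distance three are stable, then both endpoints of $e$ are within distance two of $\varphi(u)$.*

*Proof.* Let $S$ be the set of taxa on the side of $e$ away from $\varphi(u)$. Since $u$ is a witness, one of its children $v$ has $\mu_v(S)\ge1/2$.

Draw $i$ from $\mu_{uv}$ and, independently, $j$ from $\mu_{vu}$. Each pair across the edge $uv$ then has probability $p_{ij}$. Consider $u$, $v$, and the children and grandchildren of $v$. These are at most eight vertices. By Proposition 3, except with probability $3/16$, the pair respects all the internal ones that lie on its path.

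Suppose that the far endpoint of $e$ is at distance at least three from $\varphi(u)$. Let $y$ be the vertex at distance three from $\varphi(u)$ in its direction. If the pair respects the above vertices and $i\in S$, then $\tau(u,i)\ge3$, and the third vertex after $u$ on the way to $i$ is mapped to $y$. As $\varphi$ is injective, at most one vertex has this property, and the path visits it with probability $1/4$. Hence $\mu_v(S)\le1/4+3/16<1/2$, a contradiction. □

The next result is deterministic. It allows errors up to Atteson's radius $f/2$ on the short distances.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the weights lie in $[f,g]$, let $0\le\varepsilon<f/2$, $U\ge0$ and $M\in\mathbb R$, and suppose that*

$$|d_{ij}-\delta_{ij}|\le\varepsilon\ \text{ if }\delta_{ij}\le M,\qquad M-\varepsilon\le d_{ij}\le\delta_{ij}+U\ \text{ if }\delta_{ij}>M.$$

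*Then every phylogeny $T$ with $\mathcal L(T)\le\mathcal L(T^\circ)$ satisfies*

$$d_{\rm TBR}(T,T^\circ)\le C\Big(\frac{g+U}{f-2\varepsilon}\Big)^6\,n\,2^{-M/(2g)}.$$

*Proof.* All implied constants are absolute. By Proposition 4 it suffices to bound $\Delta$, which we assume positive. Put $\gamma=f-2\varepsilon$ and $h=\log_2(n/\Delta)$, and define $t$ by $M=g(2h+16+t)$. Then

$$\Delta=2^{8+t/2}\,n\,2^{-M/(2g)}.\tag{11}$$

So it suffices to prove $2^{t/12}=O((g+U)/\gamma)$, and we may assume $t\ge0$.

*Counting the charged edges.* Let $K$ consist of the unstable vertices of $T$ and their internal ancestors within distance three. Then $|K|=O(\Delta)$, and the path of every changed pair meets $K$. Divide this path at its first and last vertices in $K$ into three parts, of lengths $a$, $b$ and $a'$.

Let $u$ be an internal vertex that precedes the first vertex in $K$. By Proposition 3, $\tau^\circ(i,\varphi(u))\le a-1$. By Proposition 12, an edge assigned to $u$ and charged to $\{i,j\}$ is among the first $a+1$ edges of $P^\circ_{ij}$. So is the pendant edge of $i$. The same argument applies at the other end. Every other charged edge is assigned to one of the $b+1$ vertices of the middle part, or to one of the two vertices above the path. Hence both $\tau_{ij}$ and the number of charged edges are at most

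$$R_{ij}=a+a'+4b+14.$$

If $R_{ij}\ge2h+14+6s$, then $\max\{a,a'\}\ge h+s$ or $b\ge s$. By Proposition 2, the changed pairs with this property have mass at most

$$4\sqrt{n|K|}\,2^{-(h+s)/2}+4|K|2^{-s/2}=O(\Delta2^{-s/2}).$$

Let $Z$ be the set of changed pairs with $\delta_{ij}>M$. Integration gives

$$\sum_Zp_{ij}(R_{ij}-2h-14-t)_+=O(\Delta2^{-t/12}).\tag{12}$$

Now apply Proposition 3 with the two phylogenies exchanged. It gives $O(\Delta)$ vertices of $T^\circ$ that meet $P^\circ_{ij}$ for every changed pair. A pair in $Z$ has $\tau^\circ_{ij}>2h+t$, so one of its ends is at distance at least $h+t/2$ from such a vertex on its path. Proposition 2, applied in $T^\circ$, yields

$$\sum_Zp^\circ_{ij}=O(\Delta2^{-t/4}).\tag{13}$$

*Comparing the lengths.* Let $c_{ij}$ be the sum of $w_e-f$ over the edges charged to $\{i,j\}$. Then $\sum p_{ij}c_{ij}\ge W-f(2n-3)$. Put

$$\Phi_{ij}=p_{ij}\big(d_{ij}-c_{ij}-f\tau_{ij}-\tfrac32f\big)-p^\circ_{ij}\big(d_{ij}-\delta_{ij}-\tfrac32f\big).$$

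By (2), $\sum\Phi_{ij}\le\mathcal L(T)-\mathcal L(T^\circ)\le0$. From $c_{ij}\le\delta_{ij}-f\tau^\circ_{ij}$ and (5) we obtain

$$\Phi_{ij}\ge(p_{ij}-p^\circ_{ij})(d_{ij}-\delta_{ij})+\tfrac f2|p_{ij}-p^\circ_{ij}|.$$

A pair outside $Z$ is unchanged or has error at most $\varepsilon$. In both cases $\Phi_{ij}\ge\frac\gamma2|p_{ij}-p^\circ_{ij}|$.

For a pair in $Z$ we use instead $c_{ij}+f\tau_{ij}\le gR_{ij}$. Since $\varepsilon+\gamma/2=f/2$, we get

$$\begin{aligned}\Phi_{ij}-\tfrac\gamma2|p_{ij}-p^\circ_{ij}|&\ge p_{ij}(M-gR_{ij}-2f)-Up^\circ_{ij}\\&\ge-gp_{ij}(R_{ij}-2h-14-t)_+-Up^\circ_{ij}.\end{aligned}$$

Summing over all pairs and using (12) and (13) gives

$$\tfrac\gamma2\Delta=O\big((g+U)\Delta2^{-t/12}\big).$$

This is the required bound on $t$. □

**Theorem 4.** *Fix $0<f\le g$, put $\kappa=4g/\ln2$, and take $\Lambda=\ln k$.*

1. *Assume (8), $k\ge3$ and weights in $[f,g]$. With probability at least $1-1/n$, every optimal solution $T$ of the BMEP satisfies*
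$$d_{\rm TBR}(T,T^\circ)\le C'n(\ln k)^6\Big(\frac{\ln n}k\Big)^{1/\kappa},$$
*where $C'$ depends only on $f$, $g$ and $c_0$. In particular, if $k=\lfloor n^\alpha\rfloor$ with $\alpha>\kappa$, then $T^\circ$ is the unique optimum with high probability.*
2. *Assume the symmetric model and $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<\kappa$. For every $\eta>0$ there are phylogenies, with all weights equal to $g$, for which every optimal solution has TBR error at least $n^{1-\alpha/\kappa-\eta}$ with high probability.*

*Proof.* For claim 1, take $\varepsilon=f/4$ and $U=\ln k$, and define $M$ by

$$c_0ke^{-2M}(1-e^{-\varepsilon})^2=3\ln n.$$

Then $M\le\Lambda$. By Proposition 10, the hypotheses of Theorem 3 hold with probability at least $1-1/n$. The bound follows from $2^{-M/(2g)}=(e^{-2M})^{1/\kappa}$. For $\alpha>\kappa$ it is eventually less than $1$.

For claim 2, choose $1/4<\beta_2<\beta_1<1/2$ with $4\beta_1\alpha/\kappa<\min\{1,\alpha/\kappa+\eta\}$. Put

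$$\ell_1=\Big\lfloor\frac{\beta_1\ln k}g\Big\rfloor,\qquad\ell_2=\Big\lfloor\frac{\beta_2\ln k}g\Big\rfloor,\qquad t=\lceil\sqrt{\ln k}\rceil,\qquad J=\lfloor n2^{-\ell_1-3}\rfloor.$$

Then $J/n^{1-\alpha/\kappa-\eta}\to\infty$.

*The construction.* Place $J$ junctions along the spine of a caterpillar. Leave at least $t$ spine vertices, each carrying a single taxon, on both sides of every junction. Each junction carries two complete rooted binary trees $B,B'$ of height $\ell\in\{\ell_1,\ell_2\}$, in one of two positions:

- *apart*, if they hang from two consecutive spine vertices;
- *together*, if they hang from a common vertex, which hangs from the spine.

These trees use at most $n/4$ taxa, so for large $n$ the construction can be completed to exactly $n$ taxa.

Let $\bar d$ be the expected value of (9) for two independent uniform sequences. If $\bar d\le g(\ell_1+\ell_2)$, let $T^\circ$ have $\ell=\ell_1$ and all junctions apart. Otherwise, let it have $\ell=\ell_2$ and all junctions together. We switch the junctions to the other position, one at a time, in a fixed order.

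At a given junction, let $A$ and $A'$ be the parts of the current tree on its two sides, with $A$ next to $B$ when the junction is apart. For two of the four parts, let $d_{XY}$ be their average distance under the distributions $\mu$ directed away from the junction. By (1),

$$\mathcal L(\text{apart})-\mathcal L(\text{together})=\tfrac14Q,\qquad Q=d_{AB}+d_{A'B'}-d_{AA'}-d_{BB'}.$$

We claim that, uniformly over the switches,

$$\mathbb E\,\big|Q-(2g\ell-\bar d)\big|=o(\ln k).\tag{14}$$

*The unsaturated terms.* The distributions on $A$ and $A'$ give probability $1-2^{-t}$ to the $t$ nearest single taxa. The true distances from these taxa to those of $B$ and $B'$ are $g\ell+O(t)$, and their mutual distances are $O(t)$. All these distances are at most $\beta\ln k$ for a fixed $\beta<1/2$. By Proposition 10, their estimates have expected error $O(1)$. The remaining taxa contribute $O(2^{-t}\ln k)$. Thus $d_{AB}$, $d_{A'B'}$ and $d_{AA'}$ differ from $g\ell$, $g\ell$ and $0$, respectively, by $o(\ln k)$ in mean absolute value.

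*The saturated term.* Draw $x,x'$ from $B$ and $y,y'$ from $B'$, independently and uniformly. With probability $1-o(1)$, the four paths of $\ell-t$ edges that ascend from these taxa are disjoint. Fix such a choice and put $\theta=e^{-g(\ell-t)}$.

At a given site, the state is redrawn somewhere on each path with probability $1-\theta$, independently over the paths. If this happens on at least three paths, the four observed states are independent and uniform. The complementary event has probability at most $6\theta^2$. Hence their joint law has $\chi^2$-divergence at most $36q^4\theta^4$ from the uniform law. Over $k$ sites the divergence is at most $(1+36q^4\theta^4)^k-1$. This tends to zero, since $k\theta^4\le k^{1-4\beta_2+o(1)}$.

The four sequences are therefore within total variation $o(1)$ of independent uniform ones. As all distances lie in $[0,\ln k]$,

$$\mathbb E(d_{BB'}-\bar d)^2=\mathbb E\big[(d_{xy}-\bar d)(d_{x'y'}-\bar d)\big]=o(\ln^2k).$$

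This proves (14).

By the choice of $T^\circ$, each switch shortens the tree by at least $g(\ell_1-\ell_2)/4=\Omega(\ln k)$, up to an error of mean absolute value $o(\ln k)$. By Markov's inequality, $\mathcal L(T^\circ)-{\rm OPT}=\Omega(J\ln k)$ with high probability. On the other hand, $\mathcal L(T^\circ)-\mathcal L(T)\le\Delta(T,T^\circ)\ln k$ for every $T$. So every optimal solution has $\Delta=\Omega(J)$, and Proposition 4 completes the proof. □

## 6 Conclusion

We have shown that the BMEP remains consistent when the number of taxa grows and almost all distances are saturated. For regular weights, any number of sites of larger order than $\ln n$ brings every nearly optimal solution within $o(n)$ TBR moves of the true phylogeny. In the setting of Theorem 2, no method succeeds with fewer sites. For weights in a fixed interval and polynomially many sites, Theorem 4 gives the worst-case error exponent under the symmetric model, including the threshold exponent $\kappa$ for exact recovery. Neighbor-Joining can make a linear number of errors on inputs covered by Theorem 1, which gives a statistical reason to optimize the criterion rather than follow it greedily.

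The results are asymptotic, and their constants are large and have not been optimized. They concern the criterion and do not provide a polynomial-time algorithm for the BMEP. It remains open whether the local cut inequalities can be separated efficiently, and whether the local search methods used in practice attain error $o(n)$ under the hypotheses of Theorem 1.
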